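# Which disturbance laws allow efficient sampling of rare violations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disturbances that a linearized power network tolerates without a frequency violation form a convex polytope. Ghost sampling was proposed in order to sample from the rare complement of this safe region under general disturbance laws, by probing the region along lines. We ask for which laws this can be done efficiently, by any method, when the region is seen only through such probes.

We introduce an MCMC method, *window sampling*, that uses only membership tests. For every linear combination of independent factors with completely monotone jumps, it yields a conditional sample and an estimate of the violation probability $p$. The number of tests is polynomial in the number of factors, the number of constraints, $\log(1/p)$ and the inverse accuracy. A single polynomial covers Gaussian, gamma, log-normal, Student and stable factors, in any combination. We also prove superpolynomial lower bounds. For independent disturbances with density proportional to $\exp(-|x|^q)$, polynomial cost is achievable if and only if $q\le 1$ or $q=2$. These are exactly the infinitely divisible members of the family.

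## I. INTRODUCTION

A large power imbalance can trip a generator through its rate of change of frequency (RoCoF) relay. To learn which generators are at risk, and whether they trip together, Moriarty, Vogrinc and Zocca [MVZ18] sample disturbances conditionally on a violation. Their ghost sampler jumps across the safe region, and the later skipping sampler [MVZ19] needs only membership tests. A central aim of that work is to accommodate correlated and non-Gaussian disturbances, for which there is empirical evidence [SBA+18]. Both samplers satisfy a law of large numbers. This does not bound the time needed to find the dominant way of failing.

When the constraints are listed, one can condition on each in turn [KL83, OMC17] or mix over their dominating points [SB90]. Without the list, a missed failure mode can invalidate importance sampling [GW97] and subset simulation [AB01, Bre19], with no visible warning. Existing black-box guarantees address parts of this difficulty. Arief et al. [AHK+21] certify upper bounds for monotone failure sets. Deo and Murthy [DM21] obtain logarithmic efficiency for many light and heavy tails, for a fixed model whose threshold tends to infinity. For the related problem of sampling Gaussian mixtures from density and gradient evaluations, tempering has polynomial bounds [GLR18]. To our knowledge, no earlier membership-based method handles a broad class of laws at a cost polynomial in dimension, number of constraints and $\log(1/p)$ together.

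In this paper we give such a method, and show that none exists for arbitrary laws, or even for all independent log-concave ones. The method writes the disturbance as a sum of many i.i.d. increments and extrapolates from a fraction $t$ of them. For every half-space, this raises the Chernoff bound to the power $t$. Violations therefore become common while the ranking of these bounds is preserved.

Several ingredients are classical: chains on objects of variable length [BS85], tempering with regeneration [GT95], the cycle lemma [Spi56] and the mountain climbing argument [GPY89]. Our congestion bound follows the idea, used by Morris and Sinclair [MS04] for knapsack solutions, of controlling a configuration and its complement simultaneously. Heavy tails are treated by isolating one large jump, in the spirit of [AK06].

## II. MODEL DESCRIPTION

After a step disturbance $u$, the nodal frequency deviations in [MVZ18] solve
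$$M\ddot\omega+D\dot\omega+\mathcal L\omega=0,\qquad \omega(0)=0,\quad \dot\omega(0)=M^{-1}u,$$
where $M$, $D$ and $\mathcal L$ are the inertia, damping and Laplacian matrices. Each $\dot\omega_i(t)$ is linear in $u$. Imposing RoCoF limits at finitely many times thus gives a safe region
$$K=\{u:\langle a_j,u\rangle\le b_j,\ j=1,\dots,m\}. \tag{1}$$
We allow any polytope of this form, bounded or not. Let $\pi$ be the law of $u$, and suppose $p:=\pi(K^c)>0$. The *target* is $\pi(\,\cdot\mid K^c)$.

An algorithm knows $\pi$ and $m$, but neither $p$ nor the constraints. It may *call* a simulator, which reports whether a given point lies in $K$. Its cost is the number of calls. Computations and random draws that do not involve $K$ are not counted. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $E$ denotes an independent standard exponential variable.

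**Definition 1.** A real random variable $U$ has *completely monotone jumps* if
$$\log \mathbb E e^{itU}=i\gamma t-\frac{vt^2}{2}+\int\Big(\frac1{1-its}-1-its\mathbf 1_{|s|\le1}\Big)\sigma(ds) \tag{2}$$
for some $\gamma\in\mathbb R$, $v\ge0$ and measure $\sigma$ on $\mathbb R\setminus\{0\}$ with $\int\min(1,s^2)\,\sigma(ds)<\infty$.

Thus $U$ is a Gaussian variable plus a compensated sum of jumps $sE$, whose *scales* $s$ form a Poisson process of intensity $\sigma$. Equivalently, $U$ is infinitely divisible and its Lévy density is completely monotone on each half-line. The class contains the Gaussian, Laplace, gamma, log-normal, Pareto, Student and stable laws, and Weibull laws of shape at most one [Bon92].

Section III states the main results. Section IV develops the sampler for sums of i.i.d. vectors, and Section V reduces the laws of Definition 1 to that setting. Section VI returns to the case study of [MVZ18]. Proofs are collected in the Appendix.

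## III. TRACTABLE AND INTRACTABLE LAWS

**Theorem 2.** *Let $u$ be an affine image of $n$ independent random variables with completely monotone jumps. For each $\varepsilon\in(0,1)$ there is an algorithm which, for every $K$ of the form (1), returns a point and a number $\hat p$ with the following properties.*

1. *The law of the point is within total variation distance $\varepsilon$ of the target.*
2. *With probability at least $1-\varepsilon$, we have $|\hat p-p|\le\varepsilon p$.*
3. *With probability at least $1-\varepsilon$, the number of calls is at most*
$$C\Big(\frac{mn}{\varepsilon}\log\frac ep\Big)^{C}.$$

A run that does not halt is counted as an error. The constant $C$ does not depend on the factor laws, and no moment, symmetry or conditioning assumption is made.

For the lower bound we allow a stronger *chord simulator*, which returns the intersection of $K$ with any requested line. This answers membership tests, and it provides all the information about $K$ that the ghost sampler uses.

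**Theorem 3.** *Fix $q>1$ with $q\ne2$, and let $u$ have $n$ independent coordinates with density proportional to $e^{-|x|^q}$. Put*
$$\kappa=1-\frac2q\quad(q>2),\qquad \kappa=\min\Big(\frac1q-\frac12,\ \frac12-\frac1{2q}\Big)\quad(q<2).$$
*There are $c_q,C_q>0$ such that the following holds when $n$ is a sufficiently large power of four. Consider the centrally symmetric polytopes with $m\le4n+2$ and $p\ge e^{-C_qn}$. Suppose that, on all of them, an algorithm makes at most $Q$ chord calls with probability at least $9/10$. If it has property 1 on all of them, or property 2 on all of them, with $\varepsilon=1/10$, then $Q\ge\exp(c_qn^\kappa)$.*

**Corollary 4.** *For independent disturbances with density proportional to $e^{-|x|^q}$, $q>0$, sampling at cost polynomial in $m$, $n$, $1/\varepsilon$ and $\log(1/p)$ is possible if and only if $q\le1$ or $q=2$. The same holds for estimating $p$.*

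These are precisely the exponents for which the law is infinitely divisible [DBPS18]. In particular, the Gaussian is an isolated tractable point of the family.

## IV. WINDOW SAMPLING

In this section $K$ is closed and convex, and $u=\xi_1+\dots+\xi_N$ with i.i.d. increments of law $\mu$. The sampler has two parameters: a number $L\in(0,N]$, and a measurable function $R$ with positive integer values such that
$$\Omega:=\mathbb E\big[R(\xi)e^{R(\xi)}\big]<\infty.$$
Write $\delta=L/N$ and $\tilde\mu=\Omega^{-1}Re^R\mu$.

### A. Window sampling algorithm

Cut each increment $\xi$ into a row of $R(\xi)$ *pieces*, each of value $\xi/R(\xi)$ and duration $1/R(\xi)$. The *extrapolation* of a nonempty collection of pieces is $N$ times its total value divided by its total duration. The collection is *violating* if its extrapolation lies outside $K$. This can be tested with one call.

A *window* $x=(\xi_1,\dots,\xi_k;\alpha,\alpha')$, with $1\le k\le N$, is a row of increments with $\alpha$ pieces hidden at the left end and $\alpha'$ at the right end. Every increment must retain at least one visible piece. The window is violating if its visible pieces are. It is *full* if $k=N$ and $\alpha=\alpha'=0$, in which case its extrapolation is $\sum_i\xi_i$.

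The states of the chain are the violating windows and an empty state $\varnothing$.

**Algorithm 1: Window sampler (one step from $x$).** Choose uniformly among five moves: shrink left, shrink right, grow left, grow right, rotate.

1. *Shrink.* If $x\neq\varnothing$, then with probability $1/\Omega$ propose to hide the outermost visible piece on the chosen side. An increment with no visible piece is discarded.
2. *Grow.*
   - If a piece is hidden on the chosen side, propose with probability $1/(e\Omega)$ to restore the nearest one.
   - If none is hidden there and $1\le k<N$, draw $\xi\sim\tilde\mu$. With probability $e^{\delta-1}/R(\xi)$, propose to attach $\xi$ with only its adjacent piece visible.
   - If $x=\varnothing$, draw $\xi\sim\tilde\mu$. With probability $e^{\delta-1}$, propose $\xi$ with one uniformly chosen piece visible.
3. *Rotate.* If $x$ is full, propose a uniformly chosen cyclic shift of its increments.

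Accept a proposal if it is empty or violating. In all other cases remain at $x$.

Start the chain $(x_t)$ at $\varnothing$, and let $\tau\ge1$ be its first return time. With $F$ denoting the set of full violating windows, the output is the random measure
$$\hat\pi=e^{-L}\sum_{t<\tau:\ x_t\in F}\big(\text{unit mass at the extrapolation of }x_t\big).$$
We write $|\hat\pi|$ for its total mass.

### B. Window sampler properties

Let $\Pi$ give mass one to $\varnothing$. On windows with given $k,\alpha,\alpha'$, let it have density $e^{\delta k+\alpha+\alpha'}\mathbf 1_{\{\text{violating}\}}$ with respect to $\mu^{\otimes k}$.

**Lemma 5.** *The chain is reversible with respect to $\Pi$. Its Dirichlet form is*
$$\mathcal E(f)=\frac1{5\Omega}\int\Delta_f\,d\Pi+\frac1{10N}\int_F\sum_{i=0}^{N-1}\big(f(\rho_ix)-f(x)\big)^2\,\Pi(dx), \tag{3}$$
*where $\rho_i$ are the cyclic shifts and $\Delta_f(x)$ is the sum of $(f(x)-f(x'))^2$ over the at most two acceptable shrink moves $x\to x'$.*

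The next lemma is where convexity enters. For a full window with $S$ pieces and $0\le l\le r\le S$, let the *segment* $[l,r]$ consist of pieces $l+1,\dots,r$. Its *complement* consists of the other pieces. Call a violating segment $[l,r]$ *marginal* if it equals $[0,S]$, or if some segment $[l',r']$, possibly empty, with $|l-l'|\le1$ and $|r-r'|\le1$ has a violating complement.

**Lemma 6.** *Suppose that $[0,r]$ is violating for every $1\le r\le S$. Then $[0,S]$ is joined to $[0,1]$ by a path of distinct marginal segments, in which consecutive segments differ by one piece.*

Along this path the discarded pieces are themselves almost violating, and so are improbable. This prevents too many paths from passing through the same window.

**Theorem 7.** *Suppose there are affine functions $y_1,\dots,y_m$ such that*

- *(A1) for every $w\notin K$, some $j$ has $y_j(w/N)\ge0$;*
- *(A2) $\mathbb Ee^{y_j(\xi)}\le e^{-\delta}$ for every $j$;*
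- *(A3) $y_j\le R$ $\mu$-almost everywhere, for every $j$.*

*Then*
$$\mathbb E\hat\pi=\pi(\,\cdot\cap K^c),\qquad \mathbb E\tau\le CmN\Omega^2,\qquad \mathbb E|\hat\pi|^2\le Cm^2N^5\Omega^3e^{-2L}.$$

Conditions (A1) and (A2) say that $K^c$ is covered by $m$ half-spaces with Chernoff bounds at most $e^{-L}$. The algorithm never uses or constructs these half-spaces.

## V. DISTURBANCES WITH COMPLETELY MONOTONE JUMPS

Replacing $K$ by its preimage, we may assume that the factors in Theorem 2 are the coordinates of $u\in\mathbb R^n$. Chernoff bounds can be useless for such laws, so we first set aside the jumps of largest scale.

Fix $\eta\le1/(2n)$. On each of the $2n$ coordinate half-axes, declare the outermost mass $\eta$ of the scale measure *exceptional*, splitting an atom if necessary. Let $s_{k,\pm}>0$ be the magnitude at which the split occurs. If a half-axis has total mass at most $\eta$, declare all of it exceptional and put $s_{k,\pm}=0$.

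After translating $K$ we have $u=X+Z$, with $X$ and $Z$ independent. Here $Z$ is the sum of the exceptional jumps, and its Lévy measure $\nu$ has mass $|\nu|\le2n\eta\le1$. The vector $X$ has independent centred coordinates with bounded scales. From now on $\sigma_k$ denotes the scale measure of $X_k$. Its cumulant function $\Lambda_k$ and the function $J_k=\theta\Lambda_k'-\Lambda_k$ are
$$\Lambda_k(\theta)=\frac{v_k\theta^2}2+\int\frac{(\theta s)^2}{1-\theta s}\,\sigma_k(ds),\qquad J_k(\theta)=\frac{v_k\theta^2}2+\int\frac{(\theta s)^2}{(1-\theta s)^2}\,\sigma_k(ds). \tag{4}$$

For a vector $a$, put $Y=\langle a,X\rangle$, $\Lambda(\theta)=\sum_k\Lambda_k(\theta a_k)$ and $J(\theta)=\sum_kJ_k(\theta a_k)$. Define
$$s_*=\max_k|a_k|\,s_{k,\operatorname{sign}a_k},\qquad G(a,b)=\mathbb P(Y+s_*E>b),$$
where zero coordinates contribute zero to the maximum. All scales of $Y$ are at most $s_*$. The extra jump in $G$ makes the Chernoff bound accurate up to a polynomial factor.

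**Lemma 8.** *There is an absolute $c_0\in(0,1)$ with the following property. If $L\ge2$ and $G(a,b)<c_0L^{-6}e^{-L}$, then either $Y\le b$ almost surely, or some $\theta>0$ satisfies*
$$\theta s_*\le1-1/L,\qquad J(\theta)\le8L,\qquad \theta b-\Lambda(\theta)\ge L. \tag{5}$$

A single function $R$ serves all such tilts. For an integer $L\ge2$, take $N=n^2L^3$ and let $\mu$ be the $N$-th convolution root of the law of $X$. Let $I_k$ be the set of $\theta\in\mathbb R$ such that $\theta s\le1-1/L$ for $\sigma_k$-almost every $s$ and $J_k(\theta)\le8L$. Set
$$W(w)=\sum_{k=1}^n\sup_{\theta\in I_k}\big(\theta w_k-\Lambda_k(\theta)/N\big)\ge0,\qquad R=1+\lfloor W\rfloor. \tag{6}$$

**Lemma 9.** *With these choices $R$ is finite $\mu$-almost everywhere, and $\Omega\le CL$.*

It remains to handle $Z$. For $z\ne0$ on a coordinate axis let $d(z)=\nu(\{tz:t>1\})$, and let $d(0)=1$.

**Lemma 10.** *Suppose $p\le\bar p\le1$. Put $T=2\log(6/(\varepsilon\bar p))$ and $\eta=\varepsilon/(8mnT)$.*

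*(i) The probability that $u\notin K$ and at least two exceptional jumps occur is at most $\varepsilon\bar p$.*

*(ii) For every constraint $(a,b)$ of $K$ and every $z$ on a coordinate axis,*
$$G\big(a,b-\langle a,z\rangle\big)\le\beta(z):=\min\Big(1,\frac{6\bar p}{\eta\,d(z)}\Big).$$

The algorithm of Theorem 2 draws at most one exceptional jump $z$, with importance weight $\beta(z)$, and runs the window sampler for $X$ outside $K-z$. It finds a suitable $\bar p$ by repeated halving.

## VI. CASE STUDY: THE IEEE 39-BUS DISTURBANCE MODEL

The model in [MVZ18] has eight independent Gaussian coordinates and a correlated pair $(u_1,u_2)$. The variables $U_1=30(u_1-u_2/2)$ and $U_2=30(u_2-u_1/2)$ are independent, with density proportional to $(1+x^4)^{-1}$.

Replace this density by the rescaled Student density proportional to $(1+x^2)^{-2}$, and apply Theorem 2. Accept the resulting sample with probability
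$$\frac14\prod_{i=1}^2\frac{(1+U_i^2)^2}{1+U_i^4}\in\Big[\frac14,1\Big].$$
The accepted sample is within $O(\varepsilon)$ of the original target in total variation. Hence each generator's conditional probability of tripping, and that of simultaneous trips, can be estimated to additive error $\varepsilon$ at polynomial cost. The bound is uniform in the inertias, damping coefficients and susceptances.

## VII. CONCLUSIONS

Rare violations of an unknown polytope can be sampled with polynomially many simulator calls for a broad class of correlated, skewed and heavy-tailed laws. For some independent light-tailed laws arbitrarily close to the Gaussian in shape, this is impossible even with exact chords.

The polynomial in Theorem 2 has high degree, and we make no claim about practical running times. The equivalence with infinite divisibility is proved only for the family in Corollary 4. The hard polytopes of Theorem 3 are not claimed to arise from swing equations. A characterization of all tractable product laws remains open.

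## APPENDIX

***Proof of Lemma 5.*** Let $w(x)=e^{\delta k+\alpha+\alpha'}$ and $w(\varnothing)=1$. An acceptable shrink move $x\to x'$ has flux density $w(x)/(5\Omega)$. We compute the reverse flux.

If no increment is discarded, then $w(x')=ew(x)$ and the reverse move has probability $1/(5e\Omega)$. If $\xi$ is discarded, then $w(x)=e^{\delta+R(\xi)-1}w(x')$, and the reverse move has probability
$$\frac{e^{\delta-1}}{5R(\xi)}\,\tilde\mu(d\xi)=\frac{e^{\delta+R(\xi)-1}}{5\Omega}\,\mu(d\xi).$$
This includes the case $x'=\varnothing$. In both cases the fluxes agree. Rotations preserve $\Pi$ on $F$ and are proposed symmetrically. Summing over the moves gives (3). ∎

***Proof of Lemma 6.*** Colour the unit square centred at $(l,r)\in\mathbb Z^2$ black if $0\le l<r\le S$ and $[l,r]$ is violating, and white otherwise.

A white square with $0\le l\le r\le S$ has a violating complement. This is clear if $l=r$. Otherwise the extrapolation of $[0,S]$, which is outside $K$, is a convex combination of that of $[l,r]$, which is in $K$, and that of its complement.

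Orient every edge between the two colours with black on its right. At a corner where the colours alternate, continue along the same black square. The edges then split into closed circuits. The left sides of $(0,1),\dots,(0,S)$ are consecutive edges of one circuit, and no other edge borders column $-1$. The remainder of this circuit runs from the top side of $(0,S)$ to the bottom side of $(0,1)$.

List the black squares along that remainder, inserting at each left turn the third black square at the corner. After removing repetitions of the current square, this is a nearest-neighbour walk from $(0,S)$ to $(0,1)$. Each listed square touches, at a side or a corner, a white square bordering the remainder.

That white square either satisfies $0\le l\le r\le S$ or lies in row $S+1$. In the first case the listed segment is marginal by the observation above. In the second it has the form $[l,S]$, so it is $[0,S]$ or has the violating complement $[0,l]$. Erasing loops completes the proof. ∎

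***Proof of Theorem 7.*** Suppose a violating collection contains a fraction $\varphi_i$ of each increment $\xi_i$. By (A1) and affinity,
$$\sum_i\varphi_iy_j(\xi_i)\ge0\quad\text{for some }j. \tag{7}$$
By (A3), each piece contributes at most one to this sum.

*Step 1: total mass.* For $k\ge2$, bound the indicator of violation by $\sum_j\exp(\sum_i\varphi_iy_j(\xi_i))$. At the left end, $\alpha+\varphi_1y_j(\xi_1)\le R(\xi_1)$, so summing over $\alpha$ and integrating gives a factor at most $\Omega$. The right end is the same. Each interior increment gives at most $e^{-\delta}$.

Windows with $k$ increments therefore have $\Pi$-mass at most $e^2m\Omega^2$. Those with $k=1$ have mass at most $e\,\mathbb E\sum_{i=0}^{R-1}(i+1)e^i\le e\Omega$. Similarly $p\le me^{-L}$. Hence
$$|\Pi|\le CmN\Omega^2,\qquad \Pi(F)=e^Lp\le m. \tag{8}$$

*Step 2: congestion.* Place a violating window $(\xi_1,\dots,\xi_k;\alpha,\alpha')$ at a fixed position in a row of $N$ increments, and draw the other $N-k$ from $\mu$. We claim that
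$$\mathbb P(\text{its visible segment is marginal})\le Cm\,e^{\alpha+\alpha'-\delta(N-k)}. \tag{9}$$
This is trivial for $k=N$. Otherwise fix one of the nine possible displacements of the endpoints, and apply (7) to the complement of the displaced segment.

That complement contains at most $\alpha+\alpha'+2$ pieces of the window's own increments. It contains all other increments entirely, except for at most two neighbours. A neighbour is included with a fraction $\varphi\in[0,1]$ depending only on itself, and $\mathbb Ee^{\varphi y_j}\le1+\mathbb Ee^{y_j}\le2$. The exponential Markov inequality, (A2) and a union bound give (9).

There are at most $N$ positions, and $e^Le^{-\delta(N-k)}=e^{\delta k}$. Therefore
$$\int_F\ \sum_{x'\text{ marginal in }x}\Delta_f(x')\,\Pi(dx)\le CmN\int\Delta_f\,d\Pi\le CmN\Omega\,\mathcal E(f). \tag{10}$$

*Step 3: a resistance bound.* Let $f$ be bounded and measurable with $f(\varnothing)=0$. Let $F^\circ\subseteq F$ consist of the windows satisfying the hypothesis of Lemma 6. For $x\in F^\circ$, the path of that lemma, followed by a shrink move to $\varnothing$, has at most $S^2$ steps, where $S=\sum_iR(\xi_i)$. Thus
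$$f(x)^2\le S^2\sum_{x'\text{ marginal in }x}\Delta_f(x').$$

Put $t=2(L+N\log\Omega)\le2N\Omega$. Since $S^2\le3e^{S/2}$ and $\mathbb Ee^S\le\Omega^N$, we have $\mathbb E[S^2;S>t]\le3e^{-L}$. With (8) this gives $\int_FS^2d\Pi\le mt^2+3$. The Cauchy–Schwarz inequality and (10) now yield
$$\Big(\int_{F^\circ}|f|\,d\Pi\Big)^2\le Cm^2N^3\Omega^3\,\mathcal E(f).$$

Every $x\in F$ has a cyclic shift in $F^\circ$. Indeed, separation gives an affine $y$ with $y\le0$ on $K/N$ and $\sum_iy(\xi_i)>0$. Starting after the last minimum of the partial sums makes all partial sums positive. By linear interpolation, all nonempty initial segments are then violating.

Since shifts preserve $\Pi$ on $F$, (3) and (8) give
$$\int_F|f|\,d\Pi\le\sum_i\int_{F^\circ}|f\circ\rho_i|\,d\Pi\le N\int_{F^\circ}|f|\,d\Pi+N\sqrt{10m\,\mathcal E(f)}.$$
Consequently
$$\Big(\int_F|f|\,d\Pi\Big)^2\le\mathcal R\,\mathcal E(f),\qquad \mathcal R:=Cm^2N^5\Omega^3. \tag{11}$$

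*Step 4: excursions.* Let $P$ be the transition kernel. For $x\ne\varnothing$ and $t\ge1$, reversibility gives
$$\mathbb P_\varnothing(x_t\in dx,\ \tau>t)=\Pi(dx)\,\mathbb P_x(\tau=t).$$
The expected occupation measure of an excursion, off $\varnothing$, is therefore $\mathbb P_x(\tau<\infty)\Pi(dx)$. In particular $\mathbb E\tau\le|\Pi|$.

The function $f(x)=\mathbb P_x(\tau=\infty)$, with $f(\varnothing)=0$, satisfies $Pf=f$ off $\varnothing$. Hence $\mathcal E(f)=\int f(f-Pf)\,d\Pi=0$. By (11), $f=0$ almost everywhere on $F$. The occupation measure on $F$ is thus $\Pi$, which proves unbiasedness.

For $r\in(0,1)$ let $g_r(x)=\mathbb E_x\sum_{t<\tau}r^t\mathbf 1_F(x_t)$, with $g_r(\varnothing)=0$. This function is bounded and nonnegative, and $g_r=\mathbf 1_F+rPg_r$ off $\varnothing$. So $\mathcal E(g_r)\le\int_Fg_r\,d\Pi$, and (11) gives $\int_Fg_r\,d\Pi\le\mathcal R$. Let $r\uparrow1$. By the Markov property, the number of visits to $F$ in an excursion has second moment at most $2\int_Fg_1\,d\Pi\le2\mathcal R$. ∎

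***Proof of Lemma 8.*** Let $v$ and $\sigma$ be the Gaussian variance and scale measure of $Y$. For $\theta\ge0$ with $\theta s_*\le1-1/L$, put $\ell=\theta Y-\Lambda(\theta)$ and $d\mathbb P_\theta=e^\ell d\mathbb P$. Under $\mathbb P_\theta$, the variable $\ell$ is infinitely divisible, with mean $J=J(\theta)$ and variance
$$V=v\theta^2+\int\frac{2(\theta s)^2}{(1-\theta s)^3}\,\sigma(ds)\le2LJ.$$
On each half-line its Lévy measure $\nu_\theta$ is a mixture of exponential laws with mean magnitudes $|\theta s|/(1-\theta s)\le L$. Hence, for $t>0$,
$$\nu_\theta((t,\infty))\le2L\,\nu_\theta((t,t+1)), \tag{12}$$
and likewise on the negative half-line.

Let $f$ equal zero below $L+1$, equal one above $L+2$, and be linear in between. The function $h(\theta)=\mathbb E_\theta f(\ell)$ is continuous, and $h(0)=0$. Whenever $h(\theta)\le1/2$, we have
$$\mathbb P_\theta(\ell<L+2)\ge1/2. \tag{13}$$
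Chebyshev's inequality then gives $J\le2L+2\sqrt{LJ}$, so $J\le8L$ and $V\le16L^2$.

*Case 1: $h(\theta)=1/2$ for some admissible $\theta$.* Put $I=(L,L+3)$ and $w=\mathbb P_\theta(\ell\in I)$. The Poincaré inequality for infinitely divisible laws [Che85] states that
$$\operatorname{Var}_\theta f(\ell)\le\mathbb E_\theta\Big[v\theta^2f'(\ell)^2+\int\big(f(\ell+x)-f(\ell)\big)^2\nu_\theta(dx)\Big].$$
The left side is at least $(1-w)/4$. The event $\ell\in I$ contributes at most $Vw$ to the right side.

If $\ell\le L$, only jumps $x>L+1-\ell$ contribute. If $\ell\ge L+3$, only jumps $x<L+2-\ell$ do. By (12), the event $\ell\notin I$ contributes at most
$$2L\int_{|x|>1}\mathbb P_\theta(\ell+x\in I)\,\nu_\theta(dx)=2L\,\mathbb E_\theta[\mathcal N;\ \ell\in I].$$
Here $\mathcal N$ counts the jumps of $\ell$ of magnitude greater than one, and the equality is the Mecke formula [LP17, Theorem 4.1].

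As $\mathcal N$ is Poisson with mean at most $V$, the last expression is at most $2L(1+V)\sqrt w$. It follows that $1\le CL^3\sqrt w$. Thus $\mathbb P(\ell>L)\ge e^{-L-3}w\ge cL^{-6}e^{-L}$.

*Case 2: $h<1/2$ throughout and $s_*>0$.* Take $\theta s_*=1-1/L$. Since $\mathbb P_\theta(\ell<-2)\le e^{-2}$, (13) gives $\mathbb P_\theta(-2\le\ell<L+2)\ge1/3$. On this event,
$$\mathbb P(\theta s_*E>L-\ell\mid\ell)=\exp\Big(-\frac{L(L-\ell)_+}{L-1}\Big)\ge e^{\ell-L-6}.$$
Hence $\mathbb P(\ell+\theta s_*E>L)\ge e^{-L-6}/3$.

In Cases 1 and 2, a sufficiently small $c_0$ ensures
$$\mathbb P(\ell+\theta s_*E>L)>G(a,b)=\mathbb P\big(\ell+\theta s_*E>\theta b-\Lambda(\theta)\big).$$
This forces $\theta b-\Lambda(\theta)>L$, proving (5).

*Case 3: $h<1/2$ throughout and $s_*=0$.* All $\theta\ge0$ are admissible. If $\mathbb P(Y>b)>0$, then $\mathbb P_\theta(Y>b)\to1$ as $\theta\to\infty$. By (13), $\mathbb P_\theta(Y>b,\ \ell<L+2)\ge1/4$ for large $\theta$. Thus $G(a,b)\ge e^{-L-2}/4$, contrary to the hypothesis. So $Y\le b$ almost surely. ∎

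***Proof of Lemma 9.*** Fix a coordinate $k$ and let $t=\sup_{\theta\in I_k}|\theta|$. In (4), replace $(1-\theta s)^2$ by the larger $(1+|\theta s|)^2$. Monotone convergence gives
$$\frac{v_kt^2}2+\int\Big(\frac{t|s|}{1+t|s|}\Big)^2\sigma_k(ds)\le8L.$$
Call a scale *coarse* if $t|s|>1/4$, and *fine* otherwise. Then
$$\sigma_k(\text{coarse})\le200L,\qquad \frac{v_kt^2}2+\int_{\text{fine}}t^2s^2\,\sigma_k(ds)\le13L.$$
If $t=\infty$, then $v_k=0$, all scales are coarse, and the fine terms below are absent.

The $k$-th coordinate of $\xi\sim\mu$ can be written as
$$\zeta+\sum_is_iE_i-\frac1N\int_{\text{coarse}}s\,\sigma_k(ds),$$
where $\zeta$ is the centred Gaussian and fine part, and the sum runs over the independent coarse jumps. The cumulant function of $\zeta$ is nonnegative. Also $x+x^2/(1-x)=x/(1-x)\ge-1$ for $x<1$. The $k$-th summand of $W(\xi)$ is therefore at most
$$t|\zeta|+(1-1/L)\sum_iE_i+200L/N.$$

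By (4), $\log\mathbb Ee^{\pm2t\zeta}\le104L/N\le104/n^2$. The inequalities $e^{|x|}\le2\cosh x-1+|x|$ and $x^2\le2(\cosh x-1)$ then give $\mathbb Ee^{2t|\zeta|}\le1+C/n$. Moreover,
$$\mathbb E\exp\Big((1-L^{-2})\sum_iE_i\Big)\le\exp(200L^3/N)=\exp(200/n^2).$$
Independence across coordinates gives $\mathbb Ee^{(1+1/L)W}\le C$. Finally, $Re^R\le e(1+W)e^W\le eL\,e^{(1+1/L)W}$. ∎

***Proof of Lemma 10.*** Fix a constraint $(a,b)$ and let $H$ be the event $\langle a,u\rangle>b$, so that $\mathbb P(H)\le p$.

(i) Let $\Gamma$ be the sum of the standard exponential variables attached to the exceptional jumps. Then $\mathbb Ee^{\Gamma/2}=e^{|\nu|}\le e$, so $\mathbb P(\Gamma>T)\le\varepsilon\bar p/2$.

Map an exceptional scale $s$ in coordinate $k$ to $(a_ks)_+$. Let $\hat\sigma$ be the image measure, which has mass $|\nu|$. Separating positive and zero values gives
$$e^{-|\nu|}\int\mathbb P(Y+sE>b)\,\hat\sigma(ds)\le\mathbb P(H,\text{ one jump})+|\nu|\,\mathbb P(H,\text{ no jump})\le p.$$

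Given $r$ exceptional jumps, $\langle a,Z\rangle$ is at most $\Gamma$ times the largest mapped scale. The density of $\Gamma$ on $[0,T]$ is then at most $T^{r-1}e^{-x}$. Summing over which jump has the largest scale, we obtain
$$\mathbb P(H,\ r\text{ jumps},\ \Gamma\le T)\le p\,\frac{(|\nu|T)^{r-1}}{(r-1)!}.$$
Since $|\nu|T\le\varepsilon/(4m)$, the sum over $r\ge2$ and over all constraints is at most $\varepsilon p/2$.

(ii) Write $\nu_0$ for $\nu$ plus a unit mass at the origin. The law of $Z$ dominates $(2e)^{-1}\nu_0*\nu_0$. We bound the two factors separately.

First, $\nu_0\{z':\langle a,z'\rangle\ge\langle a,z\rangle\}\ge d(z)$. To see this, use the origin if $\langle a,z\rangle\le0$, and the ray beyond $z$ otherwise. Second, for every $b'$,
$$\int\mathbb P\big(Y+\langle a,z''\rangle>b'\big)\,\nu_0(dz'')\ge\eta\,G(a,b').$$
Here use the origin if $s_*=0$, and otherwise the exceptional jumps on a half-axis attaining $s_*$. Together these give $\bar p\ge\mathbb P(H)\ge(2e)^{-1}\eta\,d(z)\,G(a,b-\langle a,z\rangle)$. ∎

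***Proof of Theorem 2.*** Assume $\varepsilon\le1/16$. We obtain errors $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

*Step 1: a fixed exceptional jump.* Suppose $p\le\bar p\le1$, take $\eta$ and $\beta$ from Lemma 10, and fix $z$. Note that $\beta(z)\ge\bar p$. Let $L$ be the largest integer at least two with $c_0L^{-6}e^{-L}>\beta(z)$. If there is none, then $\beta(z)\ge c$. In that case draw $X$ once and let $\hat\pi_z$ be a unit mass at $X$ if $X\notin K-z$, and zero otherwise.

If $L$ exists, then $L\le\log(1/\bar p)$ and $e^{-L}\le CL^6\beta(z)$. Let $\hat\pi_z$ be the output of the window sampler for $K-z$, with the choices (6). Apply Lemma 8 to each constraint $(a,b)$ of $K-z$.

If $Y\le b$ almost surely, then $\langle a,\xi\rangle\le b/N$ almost surely. Such a constraint affects neither the chain nor the event, and we omit it. Otherwise take $\theta$ from (5) and set
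$$y(w)=\theta\langle a,w\rangle-(\Lambda(\theta)+L)/N.$$
These functions satisfy (A1) and (A2). Since each $J_k$ is nonnegative, (5) implies $\theta a_k\in I_k$ for every $k$. Hence $y\le W\le R$, which is (A3).

By Theorem 7 and Lemma 9, in either case $\hat\pi_z$ has mean $\mathbb P(X\in\cdot\,,\ X+z\notin K)$. Its expected cost is at most $Cmn^2\log^5(e/\bar p)$, and
$$\mathbb E|\hat\pi_z|^2\le Cm^2n^{10}\log^{30}(e/\bar p)\,\beta(z)^2.$$

*Step 2: averaging over the jump.* Let $\lambda=e^{-|\nu|}\nu_0$ be the law of $Z$ restricted to at most one jump, and put $B=\int\beta\,d\lambda$. On each half-axis $\nu$ has no atoms, so $d$ maps it to Lebesgue measure on a subinterval of $[0,1]$. Therefore
$$B\le18n\,\eta^{-1}\bar p\log(e/\bar p).$$
Draw $z$ from $\beta\lambda/B$, translate $\hat\pi_z$ by $z$, and multiply it by $B/\beta(z)$. Call the result $\check\pi$.

The measure $\mathbb E\check\pi$ is dominated by $\pi(\,\cdot\cap K^c)$. By Lemma 10(i), its mass $p'$ satisfies $p-\varepsilon\bar p\le p'\le p$. The expected cost is at most $\Psi$, and $\mathbb E|\check\pi|^2\le\Psi\bar p^2$, where
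$$\Psi=C\big(mn\varepsilon^{-1}\log(e/\bar p)\big)^C.$$

*Step 3: finding $\bar p$.* At stage $i=0,1,\dots$, put $\bar p=2^{-i}$ and average $\lceil2(i+1)^2\Psi/\varepsilon^3\rceil$ independent copies of $\check\pi$. Continue to the next stage if the average mass is at most $3\bar p/8$, and stop otherwise.

While $p\le\bar p$, Chebyshev's inequality puts this mass within $2\varepsilon\bar p\le\bar p/8$ of $p$, except with probability $\varepsilon/(2(i+1)^2)$. Outside an event of probability at most $\varepsilon$, continuing therefore implies $p\le\bar p/2$, and stopping implies $p\ge\bar p/4$. The procedure then stops within $1+\log_2(1/p)$ stages, with $p\le\bar p\le4p$.

*Step 4: output.* Form a fresh average $\bar\pi$ of the same size. Return $\hat p=|\bar\pi|$ and a draw from $\bar\pi/|\bar\pi|$, choosing any point if $\bar\pi=0$. With probability at least $1-\varepsilon$ we have $|\hat p-p|\le8\varepsilon p$. For any measurable $A$,
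$$\Big|\mathbb P(\text{output}\in A)-\frac{\mathbb E\bar\pi(A)}{p'}\Big|\le\frac{\mathbb E\big||\bar\pi|-p'\big|}{p'}\le C\varepsilon.$$
Moreover, $\mathbb E\bar\pi/p'$ is within $4\varepsilon$ of the target. The total expected cost of all batches with $\bar p\ge p$ is polynomial, so Markov's inequality gives property 3. ∎

***Proof of Theorem 3.*** We use the standard device of hiding a random constraint. In this proof constants may depend on $q$.

A coordinate $U$ satisfies $\mathbb Ee^{|U|^q/2}=2^{1/q}$. For some $A\ge1$ it also satisfies $\mathbb P(U>r)\ge e^{-Ar^q}$ for all $r\ge1$. Put $\varrho^q=2(A+2)n$, let $h_1,\dots,h_n$ be the rows of a $\pm1$ Hadamard matrix, and define
$$K_0=\{x:\ |x_i|\le\varrho,\ \ |\langle h_i,x\rangle|\le\varrho n^{1-1/q}\ \text{ for all }i\}.$$
By Hölder's inequality, $K_0$ contains the $\ell_q$ ball of radius $\varrho$. Hence
$$e^{-A\varrho^q}\le\pi(K_0^c)\le2^{n/q}e^{-\varrho^q/2}\le e^{-(A+1)n}.$$

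Take $k=n$ if $q>2$ and $k=\sqrt n$ if $q<2$, and put $r=(n/k)^{1/q}$. Divide the coordinates into $k$ equal blocks. Independently in each block, choose one coordinate uniformly and give it a uniform sign. Let $a\in\{0,\pm1\}^n$ be the resulting vector, and set
$$K_a=K_0\cap\{x:|\langle a,x\rangle|\le kr\}.$$
Then $\pi(K_a^c)\ge\mathbb P(U>r)^k\ge e^{-An}$. So both polytopes belong to the stated class, and their violation probabilities differ by a factor at least $e^n$. The target for $K_a$ gives mass at least $1-e^{-n}$ to $K_0\setminus K_a$.

For fixed $x\in K_0$, the variable $\langle a,x\rangle$ is a sum of independent centred terms bounded by $\varrho$. Its variance is $(k/n)\|x\|_2^2$.

- If $q>2$, the variance is at most $Cn^{1+2/q}$, while $kr=n$.
- If $q<2$, orthogonality of the $h_i$ gives $\|x\|_2\le\varrho n^{1-1/q}\le Cn$. The variance is then at most $Cn^{3/2}$, while $kr=n^{1/2+1/(2q)}$.

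In both cases Bernstein's inequality yields
$$\mathbb P_a(x\notin K_a)\le2\exp(-cn^\kappa). \tag{14}$$

Run the algorithm on $K_0$ for at most $Q$ calls. Record the endpoints of the returned chords, and the output point if it lies in $K_0$. These at most $2Q+1$ points are independent of $a$. If they all lie in $K_a$, convexity shows that the run on $K_a$ with the same randomness receives the same answers.

On that event, the run on $K_a$ cannot return a point of $K_0\setminus K_a$ within $Q$ calls. Nor can both runs return accurate estimates within $Q$ calls. Under property 1 the first outcome has probability at least $4/5-e^{-n}$. Under property 2 the second has probability at least $3/5$. Thus (14) implies $2(2Q+1)e^{-cn^\kappa}\ge1/2$. ∎

***Proof of Corollary 4.*** The negative part is Theorem 3. The Gaussian law satisfies Definition 1, so by Theorem 2 it remains to check that definition for $q\le1$.

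In this range $e^{-x^q}$ is completely monotone on $(0,\infty)$, so the law is a scale mixture of Laplace laws. Its characteristic function is therefore $\phi(t^2)$, where $\phi$ is a Stieltjes function with $\phi(0+)=1$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function, and complete Bernstein functions are closed under composition [SSV12, Chapter 7].

Hence $-\log\phi=\log(1+(1/\phi-1))$ is a complete Bernstein function vanishing at zero. Its integral representation reads
$$-\log\phi(t^2)=\frac{vt^2}2+\int_{(0,\infty)}\frac{t^2s^2}{1+t^2s^2}\,\sigma(ds),\qquad\int\min(1,s^2)\,\sigma(ds)<\infty.$$
Dividing $\sigma$ equally between the two half-lines gives (2). ∎
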